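# Poisson matrix completion and denoising at the minimax rate for every sampling probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a nonnegative rank-$r$ matrix from Poisson counts, each observed with probability $p$. McRae and Davenport bounded the squared Frobenius error by $r/p$ times the largest row or column variance, plus a term involving the largest entry and logarithms of the dimensions. We give a polynomial-time estimator, using only $r$ and $p$, whose risk is at most a universal constant times the *sum of the $\lceil r/p\rceil$ largest* row and column variances. This removes the additive term and can reduce the leading term by a polynomial factor. The bound requires no condition on $p$, the dimensions or the entries. It extends to approximately low-rank matrices and to multinomial data. We also determine, within universal constants and for all parameter values, the minimax risk under any common sequence of bounds on the row and column variances. The same estimator attains it for all such sequences.

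## 1 Introduction

### 1.1 Low-rank models for counts

Let $M\in[0,\infty)^{m\times n}$ be unknown. Each position $e=(i,j)$ belongs to an observed set $\Omega$ independently with probability $p\in(0,1]$. Given $\Omega$, we see independent counts $X_e\sim\operatorname{Poisson}(M_e)$ for $e\in\Omega$, and we put $X_e=0$ elsewhere. In applications such as word counts or photon imaging, most rows contain few events while a few contain very many. We seek an error bound that stays sharp in this situation.

Write $q=1-p$ and $\lambda_{\max}=\max_eM_e$, and call each row and each column a *line*. The *variance* of a line $\ell$ is
$$R_\ell=\sum_{e\in\ell}(M_e+qM_e^2)=p^{-1}\sum_{e\in\ell}\operatorname{var}X_e .$$
Let $\tilde\sigma=\max_{\text{rows}}\sqrt{R_\ell}+\max_{\text{columns}}\sqrt{R_\ell}$. The main theorem of McRae and Davenport [1] says that, if $M$ has rank $r$, three spectral estimators satisfy
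$$\|\widehat M-M\|_F^2\lesssim \frac rp\,\tilde\sigma^2+\frac r{p^2}\max\Big\{\lambda_{\max},\log\frac{2mn}\epsilon\Big\}^2\log\frac{m\vee n}\epsilon\tag{1}$$
with probability at least $1-2\epsilon$. Their lower bounds match (1) in ranges where the second term is negligible. They leave open whether that term can be reduced or belongs in the lower bound.

Throughout, $C$ and the constants hidden in $\lesssim$ and $\asymp$ are universal. We write $\|A\|$ for the operator norm, $[A]_k$ for a best rank-$k$ approximation, and $A_F$ for $A$ with all entries outside the set $F$ replaced by zero. We also use the norm
$$\|A\|_{(k)}=\|[A]_k\|_F=\max\{\langle A,Q\rangle:\|Q\|_F\le1,\ \operatorname{rank}Q\le k\}.$$

### 1.2 Summary of results for Poisson noise

Fix an integer $k\ge1$. Let $Y$ be a matrix with entries in $\{0,c,2c,\dots\}$ for some $c\ge1$. Let $T_\tau Y$ be obtained by zeroing every line of $Y$ whose Euclidean norm exceeds $\tau$. Thresholds $\tau,\tau'$ range over $\{0\}\cup\{2^a:a\in\mathbf Z\}$. Put $\omega(\tau)=20\sqrt k\,\tau$ and
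$$\Gamma(\tau)=\omega(\tau)+\sup_{\tau'\ge\tau}\big(\|T_{\tau'}Y-T_\tau Y\|_{(k)}-2\omega(\tau')\big)_+ .$$
Define $T(Y)=T_{\hat\tau}Y$, where $\hat\tau$ minimizes $\Gamma$. Our estimator is
$$\widehat M=[\widetilde Y]_k,\qquad \widetilde Y=\begin{cases}T(X/p),&p\le1/2,\\ T(B)+G+\widehat M^0_{\Omega^c},&p>1/2.\end{cases}\tag{2}$$
Here $B_e=\min(X_e,1)$ and $G_e=(X_e-1)_+$.

The pilot estimate $\widehat M^0$ is needed only when $1/2<p<1$. To compute it, keep each position of $\Omega$ independently with probability $1/(2p)$, obtaining a set $\Omega_0$. Apply the estimator for sampling probability $1/2$ to these data, and clip its entries to $[0,\Lambda]$. Any $\Lambda\in[\lambda_{\max},\infty]$ is allowed, and $\Lambda=\infty$ suffices for all bounds in expectation.

Let $V_s$ be the sum of the $s$ largest line variances, or of all of them if $s>m+n$. Theorem 1 shows that for every $M$, $p$ and $k$,
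$$\mathbf E\|\widehat M-M\|_F^2\lesssim\|M-[M]_k\|_F^2+V_{\lceil k/p\rceil}.\tag{3}$$
It also gives exponential deviation bounds.

For $k=r=\operatorname{rank}M$ we have $V_{\lceil r/p\rceil}\le2r\tilde\sigma^2/p$, so the second term of (1) disappears. Two $n\times n$ examples show the two kinds of gain.

* Let $p=1$ and $M_e=1/n$. The bound (3) is $O(1)$, while (1) is of order $\log^3n$. Plain rank-one truncation does have unbounded error here, because $\|X\|^2$ is at least the maximum of $n$ independent $\operatorname{Poisson}(1)$ row sums.
* Let $1/n\le p\le1/2$, and add $\sqrt{n/p}$ to one entry of the all-ones matrix. Then (3) is $O(n/p)$, while even the first term of (1) is of order $n/p^2$. Our relative error vanishes when $np\to\infty$, whereas that term requires $np^2\to\infty$.

Theorem 4 proves that $\widehat M$ is minimax for every common profile of row and column variances. In particular, for the class studied in [1] and all $p$, $\sigma$ and $r\le m\wedge n$,
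$$\inf_{\widetilde M}\ \sup_{\operatorname{rank}M\le r,\ \tilde\sigma\le\sigma}\mathbf E\|\widetilde M-M\|_F^2\asymp r\sigma^2\min\Big\{\frac1p,\ \sigma^2,\ \frac{m\wedge n}r\Big\}.\tag{4}$$

### 1.3 Summary of results for multinomial denoising

Suppose we have $N$ draws from a rank-$r$ probability matrix. Corollary 1 gives squared Frobenius risk at most $C/N$ times the sum of its $r$ largest marginal probabilities, for every $N$. The corresponding result in [1] has $r$ times the largest marginal, plus a logarithmic remainder.

### 1.4 Computation

We have $T_\tau Y=0$ for $\tau<1$, and $T_\tau Y=Y$ for $\tau\ge\|Y\|_F$. It therefore suffices to consider the $O(\log(2+\|Y\|_F))$ thresholds $0,1,2,4,\dots$. One singular value decomposition for each pair of thresholds computes $T(Y)$.

### 1.5 Comparison to earlier work

Trimming before a singular value decomposition is due to Feige and Ofek [2] and, for matrix completion, to Keshavan, Montanari and Oh [3]. Le, Levina and Vershynin [4] treat more general regularizations. These results avoid logarithms in sparse regimes, but their scale is the dimension times a uniform bound on the entrywise variances. This can exceed every $R_\ell$ by a factor of the dimension. The logarithm-free rates of Klopp [5] and of Liu and Weng [6] also use a uniform entry bound, and need at least logarithmically many samples per line.

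Jain and Orlitsky [7] allow arbitrary low-rank count matrices. They obtain $\ell_1$ bounds with a logarithmic loss, and show that the operator-norm bound of [4] fails in this generality. Related results for low-rank distributions appear in [8, 9]. For incoherent matrices, one can obtain errors proportional to the noise level [10]. Those bounds can be smaller than ours, under assumptions we do not make. We know of no earlier result that gives (3), or that gives (4) for all parameters.

Our proof bounds the total size of the outlying singular values, so it does not need to exclude them. Counting outliers through Jensen's formula and the second moment of a determinant is the method of Mohanty and Rajaraman [11]; see also [12]. They also suggest multiplying by a zero-free function. We use the reciprocal of a matching polynomial, drawing on Godsil and Gutman [13] and on the recursion of Heilmann and Lieb [14]. Han and Song [15] use matching polynomials in related second-moment estimates for non-Hermitian matrices. The rule for $\hat\tau$ is a form of the Goldenshluger–Lepski method [16]. The step that lets us pass from the largest variance to $V_{\lceil r/p\rceil}$ is a coupling (Lemma 4), which makes trimming effective even on lines of arbitrarily large variance.

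### 1.6 Outline

Section 2 proves the upper bounds. Section 3 proves two lower bounds and shows that together they always match the upper bound.

## 2 Upper bounds

### 2.1 Poisson noise

For $t>0$, let $\mathcal E_t$ be the set of positions lying on at least one line with $R_\ell>t$. Define $w(x)=\min\{x^2,\,x+qx^2\}$ and
$$\Delta=\|M-[M]_k\|_F,\qquad\rho^2=\Delta^2+\inf_{t>0}\Big\{\frac{kt}p+\sum_{e\in\mathcal E_t}w(M_e)\Big\}.$$
Let $\bar\lambda=\Lambda$ if $1/2<p<1$, and $\bar\lambda=\lambda_{\max}$ otherwise.

**Theorem 1.** *For every nonnegative $M$, every $p\in(0,1]$ and every integer $k\ge1$, we have $\rho^2\le\Delta^2+2V_{\lceil k/p\rceil}$, and the estimator (2) satisfies the following.*

*(a) $\mathbf E\|\widehat M-M\|_F^2\le C\rho^2$.*

*(b) For $1\le u\le k$, with probability at least $1-8e^{-u}$,*
$$\|\widehat M-M\|_F\le C\rho+C(\bar\lambda\sqrt u+u)\mathbf 1_{\{p>1/2\}}.$$

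*(c) For $\epsilon\in(0,1/2)$, with probability at least $1-5\epsilon$, we have $\|\widehat M-M\|_F\le C(\Delta+\sqrt k\,a_\epsilon/p)$, where*
$$a_\epsilon=\sqrt p\,\tilde\sigma+\max\Big\{\bar\lambda,\log\frac{2mn}\epsilon\Big\}\sqrt{\log\frac{m\vee n}\epsilon}.$$

Parts (a) and (b) are the new bounds. Part (c) records that the estimator also keeps the guarantee (1), with $\bar\lambda$ in place of $\lambda_{\max}$.

We use two standard concentration inequalities. Let $f\ge0$ be a bounded function of independent variables, and let $f^{(i)}$ be its value when variable $i$ is resampled. Put $V_+=\sum_i\mathbf E'(f-f^{(i)})_+^2$, where $\mathbf E'$ averages over the resampling. If $V_+\le af+b$ with $a,b\ge0$, then by [17, Theorem 5],
$$\mathbf P(f>\mathbf Ef+x)\le\exp\Big(-\frac{x^2}{4a\mathbf Ef+4b+2ax}\Big).\tag{5}$$
If $\Sigma$ is a sum of independent variables in $[0,b]$, then $\mathbf Ee^{\Sigma/b}\le e^{2\mathbf E\Sigma/b}$, so
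$$\mathbf P(\Sigma>2\mathbf E\Sigma+bu)\le e^{-u}.\tag{6}$$

We begin with the deterministic part of the argument.

**Lemma 1.** *Let $\mu$ and $A$ be any matrices, let $\tau_1>0$ be dyadic, and put $\xi=\sup_{\tau\ge\tau_1}(\|T_\tau Y-\mu\|_{(k)}-\omega(\tau))_+$. Then*

1. $\|T(Y)-\mu\|_{(k)}\le4\omega(\tau_1)+3\xi$;
2. $\|T(Y)-Y\|_{(k)}\le120\sqrt k\max_\ell\|Y_\ell\|_F$;
3. $\|[A]_k-M\|_F\le3\|A-M\|_{(k)}+3\Delta$.

*Proof.* The triangle inequality gives $\Gamma(\hat\tau)\le\Gamma(\tau_1)\le\omega(\tau_1)+2\xi$. If $\hat\tau\ge\tau_1$, the error in the first claim is at most $\omega(\hat\tau)+\xi\le\Gamma(\hat\tau)+\xi$. If $\hat\tau\le\tau_1$, then
$$\|T(Y)-T_{\tau_1}Y\|_{(k)}\le\Gamma(\hat\tau)+2\omega(\tau_1),$$
and we add $\|T_{\tau_1}Y-\mu\|_{(k)}\le\omega(\tau_1)+\xi$.

For the second claim, assume $Y\neq0$ and take the least dyadic $\tau_1\ge\max_\ell\|Y_\ell\|_F$. Then $T_{\tau_1}Y=Y$ and $\Gamma(\tau_1)=\omega(\tau_1)$. Hence $\hat\tau\le\tau_1$, and the display applies.

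For the third claim, $E=[A]_k-[M]_k$ has rank at most $2k$. Optimality of $[A]_k$ gives
$$\|E\|_F^2\le2\langle A-[M]_k,E\rangle\le2\big(\sqrt2\|A-M\|_{(k)}+\Delta\big)\|E\|_F .$$
Divide by $\|E\|_F$ and add $\Delta$. ∎

For an $m\times n$ matrix $Z$, let $H(Z)=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, indexed by lines. Let $D(Z)$ be the diagonal matrix with entries $\|Z_\ell\|_F^2$.

**Lemma 2.** *Let $W$ have independent, symmetrically distributed entries, and suppose $S=(\mathbf EW_e^2)$ satisfies $\|S\|\le1/2$. Then the number $N$ of positive eigenvalues of $H(W)-2I-2D(W)$ satisfies $\mathbf EN\le\|S\|_F^2/8$.*

*Proof.* Write $H=H(W)$ and $A=I+D(W)=\operatorname{diag}(a_v)$. Regard the lines as the vertex set $\mathcal V$ of a complete bipartite graph whose edges are the positions. For $U\subset\mathcal V$ define
$$\varphi_U(z)=\sum_{\text{matchings }\mathfrak m\text{ in }U}\ \prod_{e\in\mathfrak m}(-z^2W_e^2)\prod_{v\in U\text{ unmatched}}a_v .$$
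We have $\varphi_\emptyset=1$ and, for $v\in U$,
$$\varphi_U=a_v\varphi_{U-v}-z^2\sum_{u\in U-v}H_{uv}^2\,\varphi_{U-u-v}.$$
Since $a_v=1+\sum_uH_{uv}^2$, induction on $|U|$ gives $|\varphi_U(z)|\ge|\varphi_{U-v}(z)|\ge1$ for $|z|\le1$.

Group the permutations in the determinant according to their cycles of length greater than two. This gives
$$\det(A-zH)=\sum_{\mathcal C}(-2)^{|\mathcal C|}\Big(\prod_{e\in\mathcal C}zW_e\Big)\varphi_{\mathcal V\setminus\mathcal C}(z).$$
Here $\mathcal C$ ranges over collections of vertex-disjoint unoriented cycles, including the empty collection, and $|\mathcal C|$ counts the cycles.

Given the magnitudes $|W_e|$, the polynomials $\varphi_U$ are fixed, and products of signs over distinct edge sets are orthogonal. Thus $F=\det(A-zH)/\varphi_{\mathcal V}$ satisfies, for $|z|=1$,
$$\mathbf E|F(z)|^2\le\sum_{\mathcal C}4^{|\mathcal C|}\prod_{e\in\mathcal C}S_e\le\exp\Big(4\sum_{\text{cycles }c}\ \prod_{e\in c}S_e\Big)\le\exp\Big(\sum_{l\ge2}\frac2l\operatorname{tr}(SS^T)^l\Big)\le e^{\|S\|_F^2/3}.$$
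We used that the trace counts each cycle of length $2l$ exactly $2l$ times, and that $\operatorname{tr}(SS^T)^l\le4^{1-l}\|S\|_F^2$.

The function $F$ is holomorphic near the closed unit disc, and $F(0)=1$. By Sylvester's law of inertia, $A^{-1/2}HA^{-1/2}$ has $N$ eigenvalues above $2$. Its spectrum is symmetric, so $F$ has $2N$ zeros of modulus less than $1/2$. Jensen's formula and concavity of the logarithm give
$$\mathbf EN\log16\le\mathbf E\int_0^{2\pi}\log|F(e^{i\alpha})|^2\frac{d\alpha}{2\pi}\le\frac{\|S\|_F^2}3.$$
Finally, $3\log16>8$. ∎

The next lemma turns this count into a bound on the size of the outliers. For a symmetric matrix $K$, its positive part $K_+$ satisfies
$$\|K_+\|_F=\max\{\langle Q,K\rangle:Q\succeq0,\ \|Q\|_F\le1\},$$
so $\|K_+\|_F$ is convex and increasing in $K$. We also use that the operator norm of a nonnegative matrix is at most its largest line sum.

**Lemma 3.** *Let $Z$ have independent centered entries, and suppose all line sums of $S=(\mathbf EZ_e^2)$ are at most $\tau^2$, for some real $\tau>0$. Put*
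$$f=\big\|\big(H(Z)-5\tau I-D(Z)/\tau\big)_+\big\|_F.$$

1. *$\mathbf Ef^2\le\|S\|_F^2/(6\tau^2)$.*
2. *If all $|Z_e|\le\tau$, then $\mathbf P(f>\mathbf Ef+x)\le e^{-x^2/(64\tau^2)}$.*
3. *If every row in $I_1$ and every column in $I_2$ has $\|Z_\ell\|_F^2\le2\tau^2$, then $\|Z_{I_1\times I_2}\|_{(k)}\le7\sqrt k\,\tau+f$. These sets may be random.*
4. *$\mathbf E\|Z\|_{(k)}^2\lesssim k\tau^2+\tau^{-2}\sum_e\mathbf EZ_e^4$.*

For $k=1$, the last claim is essentially Latała's inequality [18].

*Proof.* Rescale so that $\tau=1$. Let $Z'$ be an independent copy of $Z$, and put $W=Z-Z'$ and $K=H(W)-4I-D(W)$. For $x\ge0$ and $s=(x+4)/2$,
$$K-xI\preceq s\big(H(W/s)-2I-2D(W/s)\big).$$
The variance matrix of $W/s$ is $2S/s^2$, which has norm at most $1/2$. By Lemma 2, the expected number of eigenvalues of $K$ above $x$ is at most $8\|S\|_F^2/(x+4)^4$. Integrating against $2x\,dx$ gives $\mathbf E\|K_+\|_F^2\le\|S\|_F^2/6$. Since $\mathbf E[K\mid Z]\succeq H(Z)-5I-D(Z)$, convexity proves the first claim.

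For the second claim, let $Q$ attain the maximum defining $f$. Resampling the entry $e$ on lines $u,v$ decreases $f$ by at most $4|Q_{uv}|+(Q_{uu}+Q_{vv})(Z_e')^2$. Therefore
$$V_+\le\sum_{e=uv}\big(32Q_{uv}^2+4(Q_{uu}^2+Q_{vv}^2)S_e\big)\le16,$$
and (5) applies.

For any sets $I_1,I_2$, the top eigenvectors of $H(Z_{I_1\times I_2})$ give a matrix $Q\succeq0$, supported on $I_1\cup I_2$, with $\|Q\|_F\le1$, $\operatorname{tr}Q\le\sqrt k$ and
$$\|Z_{I_1\times I_2}\|_{(k)}=\langle Q,H(Z)\rangle\le f+5\sqrt k+\langle Q,D(Z)\rangle.$$
This proves the third claim. Taking all lines instead gives $\|Z\|_{(k)}\le f+6\sqrt k+\|D(Z)-\mathbf ED(Z)\|_F$. The last term has second moment at most $2\sum_e\mathbf EZ_e^4$, and $\|S\|_F^2\le\sum_e\mathbf EZ_e^4$. This proves the fourth claim. ∎

Lemma 3 requires every line to have small variance. For trimmed matrices, a coupling removes this requirement. Call $Y$ a *count matrix* if its entries are independent, take values in $\{0,c,2c,\dots\}$ with $c\geq1$, have finite variance, and each vanish with positive probability.

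**Lemma 4.** *Let $Y$ be a count matrix and $\tau>0$. On an extended probability space there is a matrix $Y^\circ$ with independent entries such that:*

1. *$0\le Y^\circ_e\le Y_e\mathbf 1_{\{Y_e\le\tau\}}$, with equality on the right if both lines through $e$ have $\mathbf E\|Y_\ell\|_F^2\le\tau^2$;*
2. *$\mathbf E\|Y^\circ_\ell\|_F^2\le\tau^2$ for every line;*
3. *$Y^\circ_e=Y_e$ whenever both lines through $e$ have $\|Y_\ell\|_F\le\tau$.*

*Proof.* First consider a finitely supported random vector $y\ge0$ with independent coordinates, law $\pi$, and $\pi(\{0\})>0$. We couple it to a vector $y'$ with independent coordinates such that $0\le y'\le y$, $\mathbf E\|y'\|_2^2\le\tau^2$, and $y'=y$ whenever $y$ lies in the ball $\mathcal B=\{\|y\|_2\le\tau\}$.

If $\mathbf E\|y\|_2^2\le\tau^2$, take $y'=y$. Otherwise let
$$\phi(\beta)=\mathbf Ee^{-\beta(\|y\|_2^2-\tau^2)}.$$
Then $\phi(0)=1$, $\phi'(0)<0$, and $\phi(\beta)\to\infty$ as $\beta\to\infty$. At a minimizer $\beta>0$, define
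$$d\nu=\phi(\beta)^{-1}e^{-\beta(\|y\|_2^2-\tau^2)}\,d\pi .$$
This is a product law. Its second moment is $\tau^2$ because $\phi'(\beta)=0$, and $\nu\ge\pi$ on $\mathcal B$ because $\phi(\beta)\le1$.

Each marginal of $\nu$ has a decreasing density with respect to the corresponding marginal of $\pi$. Hence $\nu(U)\le\pi(U)$ for every increasing set $U$. Subtracting $\pi|_{\mathcal B}$ shows that the same inequality holds between $\nu-\pi|_{\mathcal B}$ and $\pi|_{\mathcal B^c}$, which are nonnegative measures of equal mass. By Strassen's theorem [19], two measures ordered in this way have a coupling supported on $\{y'\le y\}$. Adding the identity coupling of $\pi|_{\mathcal B}$ gives the required $y'\sim\nu$.

Now start from $(Y_e\mathbf 1_{\{Y_e\le\tau\}})$. Apply this construction independently to each row, and then independently to each column of the result. Each pass preserves independence of the entries and can only decrease them. A pass leaves a line unchanged if its norm is at most $\tau$ or its second moment is at most $\tau^2$. All three properties follow. ∎

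We can now analyze $T$ for a general count matrix.

**Lemma 5.** *Let $Y$ be a count matrix with mean $\mu$, and let $\tau_0>0$. Designate some lines as light, all satisfying $\mathbf E\|Y_\ell\|_F^2\le\tau_0^2/2$, and let $\mathcal E$ be the union of the other lines. Put*
$$h_e=\begin{cases}\mu_e,&e\in\mathcal E,\\ \min\{\mu_e,\mathbf EY_e^2/\tau_0\},&e\notin\mathcal E,\end{cases}\qquad\gamma_\ell=\min\Big\{1,\ \tau_0^{-4}\sum_{e\in\ell}\mathbf E(Y_e\wedge\tau_0)^4\Big\},$$
$$\eta^2=k\tau_0^2+\|h\|_F^2+\sum_{\ell\text{ light}}\gamma_\ell\|\mu_\ell\|_F^2 .$$
*Then $\|T(Y)-\mu\|_{(k)}^2\lesssim\eta^2$, both in expectation and with probability at least $1-3e^{-k}$.*

*Proof.* For each dyadic $\tau\ge\tau_0$, take $Y^\circ$ from Lemma 4. Put $\mu^\circ=\mathbf EY^\circ$ and $Z=Y^\circ-\mu^\circ$. Let $S^\tau$ and $f_\tau$ be the associated quantities in Lemma 3. We have $|Z_e|\le\tau$ and $0\le\mu_e-\mu_e^\circ\le h_e$.

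On the rectangle $\mathcal R$ retained by $T_\tau$ we have $Y=Y^\circ$, so
$$T_\tau Y-\mu=Z_{\mathcal R}-(\mu-\mu^\circ)_{\mathcal R}-\mu_{\mathcal R^c}.$$
By nonnegativity, every retained line has $\|Z_\ell\|_F^2\le\|Y_\ell^\circ\|_F^2+\|\mu_\ell^\circ\|_F^2\le2\tau^2$. Lemma 3(3) gives
$$\|T_\tau Y-\mu\|_{(k)}\le7\sqrt k\,\tau+f_\tau+\eta+b,\qquad b^2=\|\mu_{\mathcal E}\|_F^2+\sum_{\ell\text{ light}}\|\mu_\ell\|_F^2\mathbf 1_{\{\|Y_\ell\|_F>\tau_0\}}.$$
Choose a dyadic $\tau_1$ with $\eta\le\sqrt k\,\tau_1<2\eta$. Then $\tau_1\ge\tau_0$, and Lemma 1(1) yields
$$\|T(Y)-\mu\|_{(k)}\lesssim\eta+b+\sup_{\tau\ge\tau_1}(f_\tau-13\sqrt k\,\tau)_+.\tag{7}$$

If a light line has norm above $\tau_0$, then $\sum_{e\in\ell}(Y_e\wedge\tau_0)^2$ exceeds its mean by at least $\tau_0^2/2$. By Chebyshev's inequality this has probability at most $4\gamma_\ell$, so $\mathbf Eb^2\le4\eta^2$. Each random summand of $b^2$ is at most $\tau_0^2$. Applying (6) separately to rows and to columns gives $b\lesssim\eta$ with probability at least $1-2e^{-k}$.

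For the last term of (7), a geometric series gives
$$\sum_{\tau\ge\tau_0}\frac{S_e^\tau}\tau\le\mathbf E\sum_{\tau\ge Y_e\vee\tau_0}\frac{Y_e^2}\tau\le2\,\mathbf E\frac{Y_e^2}{Y_e\vee\tau_0}\le2h_e .$$
Hence $\sum_\tau\mathbf Ef_\tau^2\le\eta^2$ by Lemma 3(1), which proves the bound in expectation. For $\tau=2^a\tau_1$ with $a\ge0$, we have $\mathbf Ef_\tau\le\sqrt k\,\tau$. Lemma 3(2) and Markov's inequality give
$$\mathbf P(f_\tau>13\sqrt k\,\tau)\le\min\{e^{-2k},4^{-a}/169\}\le2^{-a}e^{-k}/13 .$$
These probabilities sum to less than $e^{-k}$. ∎

The last lemma uses approximate low rank to control the terms in $\eta$. For $t>0$, write
$$L=M_{\mathcal E_t^c},\qquad\theta=\min\{1,1/(pt)\},\qquad\psi(x)=x^2\min\{1,x^2/(pt)\}.$$

**Lemma 6.** *We have $\theta\|L\|_F^2\le kt/p+\Delta^2$. If $p\le1/2$, then also $\sum_e\psi(L_e)\le16kt/p+4\Delta^2$.*

*Proof.* Since $L$ arises from $M$ by zeroing lines, $\|L-[L]_k\|_F\le\Delta$. Its line sums are at most $t$, so $\|L\|\le t$ and $\|L\|_F^2\le kt^2+\Delta^2$. This gives the first claim.

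If $p\le1/2$, each line of $L$ has squared norm at most $2t$. Write $[L]_k=\Pi L$, where $\Pi$ is an orthogonal projection of rank at most $k$. By Cauchy–Schwarz, $(\Pi L)_{ij}^2\le2t\,\Pi_{ii}$. The entries with $L_e\le2|(L-\Pi L)_e|$ contribute at most $4\Delta^2$ to the sum. Every other entry has $L_{ij}^2\le4(\Pi L)_{ij}^2\le8t\,\Pi_{ii}$. These contribute at most
$$\frac8p\sum_i\Pi_{ii}\sum_jL_{ij}^2\le\frac{16kt}p.\qquad∎$$

*Proof of Theorem 1.* If $M=0$, then $\widehat M=0$. Assume otherwise, so that $\rho>0$.

Put $V=V_{\lceil k/p\rceil}$. Fewer than $\lceil k/p\rceil$ lines have $R_\ell>pV/k$, and their variances sum to at most $V$. Taking $t=pV/k$ proves $\rho^2\le\Delta^2+2V$.

Now fix $t>0$ with $\Delta^2+kt/p+\sum_{\mathcal E_t}w(M_e)\le2\rho^2$, and call a line light if $R_\ell\le t$. By Lemma 1(3), it suffices to bound $\|\widetilde Y-M\|_{(k)}$.

**Parts (a) and (b) for $p\le1/2$.** Apply Lemma 5 to $Y=X/p$ with $\tau_0^2=4t/p$. Its hypothesis holds because $\mathbf EY_e^2=(M_e+M_e^2)/p$ and $q\ge1/2$. On $\mathcal E_t$ we have $h_e^2=M_e^2\le2w(M_e)$. Elsewhere,
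$$h_e^2=M_e^2\min\Big\{1,\frac{(1+M_e)^2}{4pt}\Big\}\le\theta M_e^2+\psi(M_e).$$
A $\operatorname{Poisson}(x)$ variable has fourth moment at most $15\max(x,x^4)$. Together with $(Y_e\wedge\tau_0)^4\le\tau_0^2Y_e^2$, this gives
$$\tau_0^{-4}\mathbf E(Y_e\wedge\tau_0)^4\le\begin{cases}M_e/(pt^2),&M_e\le1,\\ \psi(M_e)/t,&M_e>1.\end{cases}$$
A light line therefore has $\gamma_\ell\le\theta+t^{-1}\sum_{e\in\ell}\psi(M_e)$, as well as $\|M_\ell\|_F^2\le2t$. Consequently
$$\eta^2\lesssim\rho^2+\sum_e\big(\theta M_e^2+\psi(M_e)\big)\lesssim\rho^2 .$$
The last step uses Lemma 6 off $\mathcal E_t$, and bounds each summand on $\mathcal E_t$ by $4w(M_e)$. Lemma 5 now gives (a) and (b).

**Parts (a) and (b) for $p>1/2$.** Put $\mu=\mathbf E[B\mid\Omega]$ and $Z=G-\mathbf E[G\mid\Omega]$. Since $B+G=X$,
$$\widetilde Y-M=(T(B)-\mu)+Z+(\widehat M^0-M)_{\Omega^c}.\tag{8}$$
We bound the first two terms conditionally on $\Omega$.

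*First term.* Apply Lemma 5 to $B$ with $\tau_0^2=2t$. All moments of $B_e$ equal $\mu_e\le\min(M_e,1)$. Thus $\mu_e^2\le w(M_e)$ everywhere, $h_e^2\le\theta\mu_e^2$ off $\mathcal E_t$, and $\gamma_\ell\le\theta$ on light lines. Lemma 6 gives $\eta^2\lesssim\rho^2$.

*Second term, in expectation.* The map $x\mapsto(x-1)_+$ is 1-Lipschitz, and $G_e^2\le X_e(X_e-1)$. Hence
$$\mathbf EZ_e^2\le\min(M_e,M_e^2)\le w(M_e).$$
We also have $\mathbf EZ_e^4\le14M_e^2$. Indeed, with primes denoting independent copies, $\mathbf EZ_e^4\le\mathbf E(G_e-G_e')^4$. For $M_e\ge1$, bound this by $\mathbf E(X_e-X_e')^4\le2M_e+12M_e^2$. For $M_e\le1$, bound it by
$$2\,\mathbf EG_e^4\le2\,\mathbf EX_e(X_e-1)^3\le2M_e^2(M_e^2+3M_e+1)\le10M_e^2 .$$
On $\mathcal E_t$ use the Frobenius norm. On its complement use the better of the Frobenius norm and Lemma 3(4) with $\tau^2=t$. This gives
$$\mathbf E\|Z\|_{(k)}^2\lesssim\sum_{e\in\mathcal E_t}w(M_e)+kt+\theta\|L\|_F^2\lesssim\rho^2 .$$

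*Second term, deviations.* Regard $f=\|Z\|_{(k)}$ as a function of the observed counts, with the centering held fixed. Temporarily replace each count by a sum of $J$ independent $\operatorname{Bernoulli}(M_e/J)$ variables. If $Q$ attains the maximum defining the norm, resampling these variables gives
$$V_+\le\sum_eQ_e^2(X_e+M_e)\le f+1+2\lambda_{\max},$$
because $X_e\le1+M_e+Z_e$ and $Z_e\le f$. Apply (5) and let $J\to\infty$. The laws converge in total variation, and the means of $f$ converge because its second moments stay bounded. So, for $u\ge1$, with probability at least $1-e^{-u}$,
$$\|Z\|_{(k)}\lesssim\rho+\sqrt{\lambda_{\max}u}+u\lesssim\rho+\bar\lambda\sqrt u+u .$$

*Third term.* This term vanishes if $p=1$, so assume $q>0$. Let $R^0_\ell$ and $\rho_0$ denote the quantities for sampling probability $1/2$. We have $2qR_\ell^0\le R_\ell$ and $qx^2\le w(x)$. Using the threshold $t/(2q)$ in $\rho_0$ therefore gives
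$$q\rho_0^2\le\Delta^2+kt+\sum_{e\in\mathcal E_t}qM_e^2\le2\rho^2 .$$
Condition on $\Omega_0$ and its counts. Each position outside $\Omega_0$ then lies in $\Omega^c$ independently with probability $2q$. The third term thus has conditional mean squared Frobenius norm at most $2q\|\widehat M^0-M\|_F^2$. By (6), with probability at least $1-e^{-u}$,
$$\|(\widehat M^0-M)_{\Omega^c}\|_F^2\le4q\|\widehat M^0-M\|_F^2+\Lambda^2u.\tag{9}$$
Clipping cannot increase the error, so the case $p=1/2$ applies to $\widehat M^0$. Adding the three terms of (8) proves (a). It also proves (b), with failure probability at most $6e^{-k}+2e^{-u}$.

**Part (c).** Section 2.1 of [1] proves, for any nonnegative $M$ and any $p$, that $\|X-pM\|\lesssim a_\epsilon$ with probability at least $1-2\epsilon$.

If $p\le1/2$, every line of $X/p$ then has norm at most $\|X/p-M\|+\sqrt2\,\tilde\sigma\lesssim a_\epsilon/p$. Lemma 1(2) gives the claim.

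If $p>1/2$, apply the cited bound conditionally on $\Omega$, to $M_\Omega$ with full sampling. It gives $\|X-M_\Omega\|\lesssim a_\epsilon$. On $\Omega$ we have $B_e\le2M_e+4(X_e-M_e)^2$, so every line of $B$ has norm $\lesssim a_\epsilon$. By Lemma 1(2), $\|T(B)+G-M_\Omega\|_{(k)}\lesssim\sqrt k\,a_\epsilon$. For the missing entries, use (9) with $u=\log(1/\epsilon)$, part (c) for $\widehat M^0$, and $2qR^0_\ell\le R_\ell$. The total failure probability is at most $5\epsilon$. ∎

### 2.2 A corollary for multinomial estimation

**Corollary 1.** *Let $P$ be an $m\times n$ probability matrix, and let $U_k$ be the sum of its $k$ largest line sums. From $N\ge1$ independent draws from $P$, one can compute $\widehat P$ with*
$$\mathbf E\|\widehat P-P\|_F^2\lesssim\|P-[P]_k\|_F^2+U_k/N .$$

*Proof.* Draw $N'\sim\operatorname{Poisson}(N/2)$ independently. The first $N'$ terms of an infinite sample give independent Poisson counts with mean matrix $NP/2$. If $N'\le N$, return $2\widehat M/N$, computed from these counts with $p=1$. Otherwise return zero. Theorem 1 bounds the contribution of the first case. The second case has probability at most $2/N$ by Chebyshev's inequality, and its loss is $\|P\|_F^2\le\max_eP_e\le U_k$. ∎

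## 3 Minimax lower bounds

Fix $1\le r\le m\wedge n$ and a profile $v_1\ge\dots\ge v_{m\vee n}\ge0$. Let $\mathcal M(r,v)$ be the class of nonnegative matrices of rank at most $r$ in which row $i$ has variance at most $v_i$ and column $j$ has variance at most $v_j$. Write
$$\mathcal R^*=\inf_{\widetilde M}\sup_{M\in\mathcal M(r,v)}\mathbf E\|\widetilde M-M\|_F^2 .$$
The two constructions below adapt the block-diagonal ones of [1] to unequal variances.

### 3.1 First lower bound: single entries

**Theorem 2.** *For every $p$, $\mathcal R^*\gtrsim\sum_{i\le r}\min(v_i,v_i^2)$.*

*Proof.* Let $x_i\ge0$ solve $x_i+qx_i^2=v_i$. Put independent uniform two-point priors on the entries $M_{ii}\in[0,x_i]$ for $i\le r$, and set all other entries to zero. The Bayes risks add. Suppose the two points are at distance $d$ and their observation laws have total variation distance at most $1-\alpha$. Then the Bayes risk for that entry is at least $\alpha d^2/4$.

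* If $x_i\le1$, use $0$ and $x_i$. We can take $\alpha=1/e$, and $x_i\ge v_i/2$.
* If $x_i>1$ and $qx_i^2\ge v_i/2$, use the same points with $\alpha=q$.
* Otherwise $x_i>\max(1,v_i/2)$. Use $x_i-\sqrt{x_i}$ and $x_i$. The Kullback–Leibler divergence of $\operatorname{Poisson}(a)$ from $\operatorname{Poisson}(b)$ is at most $(a-b)^2/b$, which here equals $1$. Pinsker's inequality allows $\alpha=1/4$.

In each case the risk is at least a constant times $\min(v_i,v_i^2)$. ∎

### 3.2 Second lower bound: unobserved rows

**Theorem 3.** *Let $s\ge2$ be an integer with $rs\le m\wedge n$ and $s\le\min(1/p,v_{rs})$. Then $\mathcal R^*\ge\frac1{64}\sum_{i\le rs}v_i$.*

*Proof.* Split $\{1,\dots,rs\}$ into $r$ blocks of size $s$. Let $\zeta_i$ be independent and uniform on $\{0,1\}$. For $i,j$ in the same block $J$, put
$$M_{ij}=\frac{\zeta_i}2\sqrt{\frac{v_iv_j}{\sum_{l\in J}v_l}},$$
and set all other entries to zero. The rank is at most $r$. Row $i$ and column $i$ each have squared norm at most $v_i/4$, and hence sum at most $\sqrt{sv_i}/2\le v_i/2$. Thus $M\in\mathcal M(r,v)$.

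With probability $(1-p)^s\ge1/4$, no position of row $i$ within its block is observed. On that event, $\zeta_i$ is independent of the data, so the expected squared error in row $i$ is at least $v_i/16$. Summing over $i$ gives the claim. ∎

### 3.3 The upper and lower bounds always match

**Theorem 4.** *Let $K$ be the largest $i\le m\wedge n$ with $i\le r\max\{1,\min(1/p,v_i)\}$. Then*
$$\mathcal R^*\asymp\Phi:=\sum_{i\le K}\min(v_i,v_i^2).$$
*The estimator (2) with $k=r$ and $\Lambda=\infty$ attains this rate for every profile $v$.*

*Proof.* Note that $K\ge r$. Put $s=\lfloor K/r\rfloor$, so that $rs\ge K/2$. The terms of $\Phi$ are nonincreasing. Hence $\mathcal R^*\gtrsim\Phi$ follows from Theorem 2 if $s=1$, and from Theorem 3 if $s\ge2$.

For the upper bound, it suffices by Theorem 1 to show $\rho^2\le4\Phi$ on $\mathcal M(r,v)$.

Suppose first that $K<m\wedge n$ and $rv_{K+1}>K+1$. Then $v_{K+1}>1$, and maximality of $K$ forces $K+1>r/p$. Thus $\lceil r/p\rceil\le2K$, and $\rho^2\le2V_{2K}\le4\Phi$.

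In the remaining cases, let $t\downarrow0$ to get $\rho^2\le\sum_ew(M_e)$. Each line satisfies $\sum_{e\in\ell}w(M_e)\le\min(R_\ell,R_\ell^2)$, so the first $K$ rows and columns contribute at most $2\Phi$. If $K=m\wedge n$, no entries remain. Otherwise $rv_{K+1}\le K+1$, and the remaining submatrix has rank at most $r$ and operator norm at most $v_{K+1}$. Its contribution is at most
$$rv_{K+1}^2\le2K\min(v_{K+1},v_{K+1}^2)\le2\Phi .\qquad∎$$

The class in (4) lies between the classes with constant profiles $\sigma^2/4$ and $\sigma^2$. Evaluating $\Phi$ for these profiles proves (4).

## 4 Conclusion and future work

For Poisson completion and denoising with bounded line variances, the minimax Frobenius risk contains no logarithmic term in any regime. One trimmed spectral estimator attains it without knowing the variances. Its error is controlled by the sum of the $\lceil r/p\rceil$ largest variances, and the bound extends to approximate low rank.

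Several questions remain. The rank parameter $k$ is an input, and it would be useful to select it from the data at constant cost. For $1/2<p<1$, our exponential deviation bounds use a known upper bound on the entries. We have not optimized constants, and Theorem 4 does not cover different profiles for rows and columns.

## References

[1] A. D. McRae and M. A. Davenport. Low-rank matrix completion and denoising under Poisson noise. *Inf. Inference*, 2021. arXiv:1907.05325.

[2] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 2005.

[3] R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries, arXiv:0901.3150; Matrix completion from noisy entries, arXiv:0906.2027.

[4] C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

[5] O. Klopp. Matrix completion by singular value thresholding: sharp bounds. *Electron. J. Stat.*, 2015.

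[6] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

[7] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064.

[8] J. Chhor, O. Klopp and A. B. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.

[9] R. Tang, J. Chhor, O. Klopp, A. B. Tsybakov and A. R. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.

[10] Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020.

[11] S. Mohanty and A. Rajaraman. Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471.

[12] C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 2022.

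[13] C. D. Godsil and I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, 1981.

[14] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.

[15] Y. Han and Z. Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547.

[16] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 2011.

[17] S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 2003.

[18] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.

[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
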